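# An entropy barrier for residual-certified contour integral methods for Koopman semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contour integral methods of arbitrarily high order evaluate a semigroup from samples of its resolvent and certify each sample by its residual. We determine how fine a mesh these samples require for the Koopman generator $A$ of a flow with topological entropy $H$ on a compact forward-invariant set. For every Lipschitz vector field and almost every smooth observable $g$, in the sense of prevalence, uniform approximation of $(z-A)^{-1}g$ to accuracy $\epsilon$ needs at least $\epsilon^{-H/\operatorname{Re}z+o(1)}$ elements of bounded algebraic complexity, however they are shaped or adapted. For $C^\infty$ vector fields, $C^1$ piecewise polynomials of high degree come arbitrarily close to this exponent. For such fields and almost every $g$, the scheme of Horning and Gerlach on a fixed line $\operatorname{Re}z=\delta$, with errors controlled sample by sample, therefore has best possible order $\delta/H$ in the number of elements, whatever its quadrature order. No consistent rule with polynomially bounded weights and nodes in a strip $0<\delta_0\le\operatorname{Re}z\le\delta$ does better under such error control.

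## 1 Introduction

The subject of this paper is the cost of solving the shifted linear equation

$$
(z-A)u=g,\qquad A=F(x)\cdot\nabla_x,\qquad \operatorname{Re}z>0, \tag{1}
$$

where $g$ is a smooth observable on a compact set $\Omega\subset\mathbb R^d$ that is forward invariant under the flow $\phi_t$ of $F$. The operator $A$ generates the Koopman semigroup $K(t)g=g\circ\phi_t$. A contour integral method approximates $K(T)g$ by a weighted sum of solutions of (1), called samples.

Colbrook [1] used a regularized contour integral to compute strongly continuous semigroups with error control. Horning and Gerlach [2] raised the order: with $2N+1$ nodes on the line $\operatorname{Re}z=\delta$, their truncation error is $\mathcal O(N^{1-m})$ for $g\in D(A^m)$. Each sample may be computed by any discretization and is then certified by its residual. When $F$ and $g$ are smooth, every $m$ is available, so the remaining issue is the cost of one sample. In [2, Sec. 4], this cost is observed to rise quickly as $\delta$ decreases, and the rise is attributed to long-time dynamics. No rate is given.

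Solutions of (1) are continuous-time relatives of Weierstrass functions. For hyperbolic or expanding maps, the dimensions of such graphs are classical [3, 4], but dimension stops measuring irregularity once the function is Lipschitz. Entropy has also been used in approximation lower bounds. Hauser and Hölz [5] bound the size of partition dictionaries that predict all their own observables over a long horizon. Bu, Zhang and Luo [6] bound the size of networks that approximate an interval map or its iterates. In (1), by contrast, the dynamics is seen only through one discounted scalar average, which may have many continuous derivatives.

We show that topological entropy nevertheless determines the cost. Our contributions are as follows.

- For every Lipschitz $F$ and almost every smooth $g$, we prove that a sample of uniform accuracy $\epsilon$ needs $\epsilon^{-H/\operatorname{Re}z+o(1)}$ or more elements of bounded algebraic complexity. No hyperbolicity is assumed. A version with measure-theoretic entropy holds in $L^p(\mu)$ for ergodic $\mu$.
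- For smooth $F$ and every smooth $g$, we construct meshes that approach this exponent and certify the samples by their residuals.
- For smooth $F$ and almost every $g$, we deduce that sample-by-sample error control in the scheme of [2] costs $e^{HT}\epsilon^{-H/\delta}$ elements, up to arbitrarily small powers of $e^{\delta T}/\epsilon$. The lower bound extends to all consistent rules with polynomially bounded weights and nodes in $0<\delta_0\le\operatorname{Re}z\le\delta$.

The lower bounds concern mesh-based representations and do not identify a particular observable. They do not restrict error analyses that exploit cancellation between samples.

Several tools are borrowed. Perturbing an observable along orbits comes from embedding theory [7], and coding an orbit by references to its past comes from data compression [8]. Counting sign patterns is due to Warren [9]. The upper bound rests on the reparametrization theory of Yomdin and Gromov [10, 11], applied to exponentially shrinking Bowen balls like those studied in [12].

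Section 2 fixes the setting. Section 3 states the results, and Section 4 discusses their practical scope. Section 5 contains the proofs and Section 6 gives examples. The appendices treat a covering lemma and elements of variable degree.

## 2 Koopman resolvents and their discretizations

### 2.1 Koopman semigroups and entropy

We assume that $F$ is Lipschitz and compactly supported, since cutting it off away from $\Omega$ changes nothing. Let $\lambda\ge1$ be a Lipschitz constant for $F$, and let $V\ge1$ bound $|F|$. We call a function *smooth* if it is $C^\infty$ on $\mathbb R^d$ and bounded together with each derivative.

The semigroup $K(t)$ is contractive on $C(\Omega)$ with the supremum norm. Restrictions of $C^1$ functions belong to $D(A)$, and

$$
[R_A(z)g](x)=[(z-A)^{-1}g](x)=\int_0^\infty e^{-zs}g(\phi_sx)\,ds .
$$

In particular, an approximate solution $\tilde u\in D(A)$ of (1) obeys the residual bound of [2],

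$$
\|\tilde u-R_A(z)g\|\le \frac{\|(z-A)\tilde u-g\|}{\operatorname{Re}z}. \tag{2}
$$

A set $S\subset\Omega$ is *$(t,\kappa)$-separated* if $\max_{0\le s\le t}|\phi_sx-\phi_sx'|>\kappa$ for all distinct $x,x'\in S$. Let $s(t,\kappa)$ be the largest size of such a set. The topological entropy is

$$
H=\lim_{\kappa\downarrow0}\liminf_{t\to\infty}\frac{\log s(t,\kappa)}{t}
=\lim_{\kappa\downarrow0}\limsup_{t\to\infty}\frac{\log s(t,\kappa)}{t},
$$

see [13, Ch. 7]. Separated points are at least $\kappa e^{-\lambda t}$ apart, so $s(t,\kappa)\le C_\kappa e^{d\lambda t}$.

### 2.2 Meshes and typical observables

A set has *format $q$* if it is a Boolean combination of at most $q$ sets $\{p>0\}$, where each $p$ is a real polynomial of degree at most $q$. An *element* is a set $E\subset\mathbb R^d\times\mathbb C=\mathbb R^{d+2}$ of this kind. Its *cell* is its projection to $\mathbb R^d$.

The graph of a polynomial over a simplex is an element, with format independent of the simplex's size and aspect ratio. Curved, isoparametric and rational elements of bounded degree also have bounded format, by the Tarski–Seidenberg theorem.

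For $u\in C(\Omega)$, let $n_q(u,\epsilon)$ be the least number of elements of format $q$ whose cells cover $\Omega$ and which satisfy

$$
|\zeta-u(x)|\le\epsilon\qquad\text{whenever }x\in\Omega\text{ and }(x,\zeta)\in E.
$$

The elements may depend on $u$ and $\epsilon$ in any way. We say that a function is *given by* some elements if its graph over $\Omega$ is the part of their union over $\Omega$.

A lower bound must exclude some observables, such as constants. Fix a smooth $\beta$ with $0\le\beta\le1$ that equals $1$ on $[-1,1]^d$ and is supported in $[-2,2]^d$. Put $b_{j,k}(x)=\beta(2^jx-k)$ and consider

$$
g=g_0+\varsigma\sum_{j\ge0}2^{-j^2}\sum_{k\in\mathbb Z^d}\xi_{j,k}\,b_{j,k}, \tag{3}
$$

where the $\xi_{j,k}$ are independent and uniform on $[-1,1]$. If $g_0$ is smooth, so is every realization, and $\|g\|$ has a deterministic bound.

A property holds for *almost every smooth observable* if it holds with probability one for each smooth $g_0$ and each $\varsigma>0$. This is a form of prevalence [14]. In particular, every smooth observable has arbitrarily small smooth perturbations with the property.

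## 3 The cost of certified quadrature

We begin with a single node and ask:

> **How many elements does a resolvent sample need?**

### 3.1 Lower bounds for a single sample

A heuristic suggests the answer. At accuracy $\epsilon$, the resolvent integral depends on the orbit up to time $t=\log(1/\epsilon)/\operatorname{Re}z$, and there are about $e^{Ht}$ distinguishable orbits of that length. The difficulty is to show that one element, of any shape, cannot accommodate many of them.

**Theorem 1.** *Let $F$ be Lipschitz. Almost every smooth observable $g$ has the following property. Given $q$, $\eta>0$ and $0<\delta_0\le\delta_1$, for all sufficiently small $\epsilon$,*

$$
n_q(R_A(z)g,\epsilon)\ge\epsilon^{-H/\operatorname{Re}z+\eta}
$$

*holds for every $z$ with*

$$
\delta_0\le\operatorname{Re}z\le\delta_1,\qquad|\operatorname{Im}z|\le\log^3(1/\epsilon). \tag{4}
$$

The obstruction persists if accuracy is required on only half of the state space.

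**Theorem 2.** *Let $F$ be Lipschitz, and let $\mu$ be an ergodic invariant probability measure for $\phi_1$ on $\Omega$, with entropy $H_\mu$. Almost every smooth observable $g$ has the following property. Given $q$, $\eta>0$ and $0<\delta_0\le\delta_1$, let $\epsilon$ be sufficiently small and let $z$ satisfy (4). If $\tilde u$ is given by $n$ elements of format $q$ with disjoint cells, and*

$$
\mu\{|\tilde u-R_A(z)g|\le\epsilon\}\ge\tfrac12,
$$

*then $n\ge\epsilon^{-H_\mu/\operatorname{Re}z+\eta}$.*

*Proofs.* See Section 5.1.

By Markov's inequality, Theorem 2 applies whenever the $L^p(\mu)$ error is at most $\epsilon/2$ for some $p\ge1$.

### 3.2 Meshes that attain the bound

**Theorem 3.** *Let $F$ be smooth and let $\delta,\eta,B>0$. There is a format $q$ such that the following holds for every smooth $g$ and all sufficiently small $\epsilon$. The set $\Omega$ is covered by at most $\epsilon^{-H/\delta-\eta}$ cells, independent of $g$. For every $z$ with $\operatorname{Re}z\ge\delta$ and $|z|\le\epsilon^{-B}$, there is a function $\tilde u_z\in C^1(\mathbb R^d)$ that is polynomial on each cell, is given by elements of format $q$ over these cells, and satisfies*

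$$
\|(z-A)\tilde u_z-g\|\le\frac{\epsilon}{1+|z|^2}.
$$

*Proof.* See Section 5.2.

Theorems 1 and 3, together with (2), identify the exponent. For smooth $F$, almost every smooth $g$, and every $z$ in the open right half-plane,

$$
\lim_{q\to\infty}\limsup_{\epsilon\downarrow0}\frac{\log n_q(R_A(z)g,\epsilon)}{\log(1/\epsilon)}=\frac{H}{\operatorname{Re}z}, \tag{5}
$$

and the same holds with $\liminf$.

### 3.3 Consequences for contour rules

Consider rules of the form

$$
K(T)g\approx p(A)g+\sum_kw_kR_A(z_k)g, \tag{6}
$$

where $p$ is a polynomial and $p(A)g$ is computed directly from the data. The scheme of [2] has this form, with $z_k=\delta+ihk$ and $w_k=\frac{h}{2\pi}e^{z_kT}$ for $|k|\le N$. This follows from

$$
(2\delta-A)^mR_A(z)=(2\delta-z)^mR_A(z)+\sum_{j=0}^{m-1}(2\delta-z)^{m-1-j}(2\delta-A)^j. \tag{7}
$$

We use the expanded form (6) because no unbounded operator then acts on the sample errors. For computed samples $\tilde u_k$ with residuals $r_k$, bound (2) gives

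$$
\sum_k|w_k|\,\|\tilde u_k-R_A(z_k)g\|\le\sum_k\frac{|w_k|\,\|r_k\|}{\operatorname{Re}z_k}. \tag{8}
$$

The right side is the *residual certificate*. The left side is the best bound that can be assembled from the individual error norms.

We need only a weak notion of consistency. Fix $T_0>0$ and $f\in C_c^\infty((-T_0,T_0))$ with $f(0)=1$, such that $\hat f(z)=\int e^{-zs}f(s)\,ds$ is $\mathcal O(e^{-|\operatorname{Im}z|^{1/2}})$ on vertical strips. A Gevrey bump of order less than two will do. A rule is *consistent at time $T\ge T_0$* if

$$
\Big|1-\sum_kw_ke^{-z_kT}\hat f(z_k)\Big|\le\tfrac12 . \tag{9}
$$

The left side is the rule's error at the origin for left translation on $C_0[0,\infty)$, with initial vector $f(\cdot-T)$. Thus (9) holds whenever the rule's error, over all contraction semigroups and all $x\in D(A^m)$, is a small enough multiple of $\|(2\delta-A)^mx\|$.

**Theorem 4.** *Fix $0<\delta_0\le\delta$ and $\eta>0$. For $T\ge T_0$ and $0<\epsilon\le1$, put $X=e^{\delta T}/\epsilon$.*

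*(a) Let $F$ be Lipschitz and fix $q$ and $B$. For almost every smooth $g$, the following holds once $X$ is sufficiently large. Suppose a consistent rule has $\delta_0\le\operatorname{Re}z_k\le\delta$ and $\sum_k|w_k|\le X^B$, and its samples are given by elements of format $q$. If the left side of (8) is at most $\epsilon$, then some sample has at least $X^{H/\delta-\eta}$ elements.*

*(b) Let $F$ and $g$ be smooth and let $m\ge2$ be even. There is a format $q$ such that the following holds once $X$ is sufficiently large. For suitable $h$ and $N$, all samples in the scheme of [2] can be given by elements of format $q$ on one mesh of at most $X^{H/\delta+\eta}$ cells, with the quadrature error bound and the residual certificate summing to at most $\epsilon$.*

*Proof.* See Section 5.3.

Suppose $H>0$ and fix $T$. For almost every $g$, the certified error with $n$ elements per sample is then at best $n^{-\delta/H+o(1)}$, whatever the value of $m$.

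## 4 Practical considerations for inexact samples

**Contour location.** Theorem 4 quantifies the trade-off described in [2, Sec. 4]. When $H>0$, order $s$ in the number of elements requires $\delta\ge sH$. The weights of the scheme then contain the factor $e^{\delta T}\ge e^{sHT}$.

**Variable degree.** Spectral and $hp$ methods do not have bounded format, but they obey the same bound in degrees of freedom.

**Proposition 5.** *Let $\Omega$ be a finite union of cells $\Psi_i([-1,1]^d)$, where the $\Psi_i$ are polynomial maps of degree at most $q_0$. Suppose that $|P_i-u\circ\Psi_i|\le\epsilon\le1$ on $[-1,1]^d$, where $P_i$ has degree at most $p_i$ in each variable. For each $\eta>0$ there are $q=q(d,q_0,\eta)$ and $C=C(d,\eta,\|u\|)$ such that*

$$
n_q(u,2\epsilon)\le C\epsilon^{-\eta}\sum_i(p_i+1)^d .
$$

*Proof.* See Appendix B.

**Cancellation between samples.** The solution is much cheaper than the samples. Let $F$ be smooth, $T$ fixed and $\Omega$ a box. Since $K(T)g$ is smooth, piecewise polynomial interpolation $\Pi$ of high fixed degree resolves it to accuracy $\epsilon$ on $\mathcal O(\epsilon^{-\eta})$ cubes. If the quadrature error is $\mathcal O(\epsilon)$, applying $\Pi$ to every term of (6) gives total error $\mathcal O(\epsilon)$ by linearity. When $H>0$ and $\eta<H/\delta$, Theorem 4(a) shows that no sample-by-sample estimate can certify this accuracy. The gap is a cost of treating the discretization of each sample as a black box.

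**Other representations.** The function $\tilde u_z$ in Theorem 3 is built by composing splines on a much coarser grid. Stored in that form, it needs only $\mathcal O(\epsilon^{-\eta})$ coefficients. The restriction to meshes in Theorem 1 is therefore essential.

## 5 Derivation of the complexity bounds

### 5.1 Lower bounds

We first show that nearly every orbit in a large separated set visits a region missed by any short list of other orbits. A coefficient of (3) supported there changes the resolvent at that orbit's starting point without noticeably affecting the others. This supplies more independent random values than one element can fit.

Fix $q$, $\delta_0\le\delta_1$, $\kappa>0$, $\gamma>0$, $g_0$ and $\varsigma$. Constants $C$ and the threshold for "large $t$" depend only on these quantities, $\beta$, and the flow on $\Omega$. Set $c=1/(4\lambda)$ and $\Lambda=5\sqrt d$. Choose $L_0\ge c$ with

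$$
30\Lambda e^{-\delta_0L_0}\le1-e^{-\delta_0c}. \tag{10}
$$

For a large integer $t$, put

$$
\rho=e^{-t^{1/3}},\qquad Z_t=\{z:\delta_0\le\operatorname{Re}z\le\delta_1,\ |\operatorname{Im}z|\le t^4\},\qquad \epsilon_t(z)=e^{-(\operatorname{Re}z+\gamma)t}.
$$

Choose $j$ so that $a=2^{-j-1}$ lies in $(\rho^2/2,\rho^2]$. The amplitude $\sigma=\varsigma2^{-j^2}$ in (3) satisfies

$$
\sigma a\ge e^{-Ct^{2/3}}. \tag{11}
$$

Let $O$ be a union of at most $t$ segments $\{\phi_sx_i:0\le s\le t^2\}$ with $x_i\in\Omega$. A time $\tau\in[0,t]$ is *fresh* for $x\in\Omega$, relative to $O$, if $y=\phi_\tau x$ satisfies $\operatorname{dist}(y,O)>\rho$ and

$$
|\phi_sx-y|>\rho\qquad\text{for }0\le s\le\tau-c\text{ and for }\tau+c\le s\le\tau+L_0. \tag{12}
$$

**Lemma 1.** *For large $t$ and any such $O$, a $(t,\kappa)$-separated set contains at most $\exp(Ct^{2/3}\log t)$ points without a fresh time.*

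*Proof.* Put $\ell=t^{1/3}/(2\lambda)$, so that $\rho e^{\lambda\ell}=\rho^{1/2}\le t^{-2}$. Suppose $x$ has no fresh time. At each $\tau\in\{0,\ell,2\ell,\dots\}\cap[0,t]$, one of the following holds:

1. $|\phi_\tau x-\phi_Px_i|\le\rho$ for some $i$ and $P\in[0,t^2]$;
2. $|\phi_\tau x-\phi_{\tau-P}x|\le\rho$ for some $P\in[c,\tau]$;
3. $|\phi_{\tau+P}x-\phi_\tau x|\le\rho$ for some $P\in[c,L_0]$.

At each such $\tau$, record one case that holds and, in case 1, the index $i$. Also record $P$ and $\phi_\tau x$, using fixed partitions into sets of diameter at most $t^{-2}$. There are at most $t^C$ possibilities for each $\tau$, and hence at most $\exp(Ct^{2/3}\log t)$ complete records.

Suppose $x$ and $x'$ have the same record. Write $D(s)=|\phi_sx-\phi_sx'|$ and let $s\in[\tau,\tau+\ell]$.

If $s\le\tau+L_0$, then $D(s)\le e^{\lambda L_0}t^{-2}$.

In case 1, $\phi_sx$ is within $t^{-2}$ of $\phi_{P+s-\tau}x_i$. The same holds for $x'$ with its parameter $P'$. Since $|P-P'|\le t^{-2}$, we get $D(s)\le(2+V)t^{-2}$.

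In cases 2 and 3 with $s>\tau+L_0$, we have $|\phi_sx-\phi_{s-P}x|\le t^{-2}$, and likewise for $x'$ and $P'$. Therefore

$$
D(s)\le D(s-P)+(2+V)t^{-2},\qquad 0\le s-P\le s-c.
$$

Starting from any $s\le t$, this recursion stops after at most $t/c$ steps. Thus $D(s)\le C/t<\kappa$ on $[0,t]$. Distinct points of a separated set must therefore have distinct records. ∎

**Lemma 2.** *For large $t$, if $x$ has a fresh time relative to $O$, then some $b=b_{j,k}$ vanishes on $O$ and satisfies*

$$
\Big|\int_0^{t^2}e^{-zs}b(\phi_sx)\,ds\Big|\ge\frac{a}{5V}e^{-t\operatorname{Re}z}\qquad\text{for all }z\in Z_t.
$$

*Proof.* Gronwall's inequality gives $|\phi_sp-p-sF(p)|\le|F(p)|(e^{\lambda s}-1-\lambda s)/\lambda$. Hence

$$
\tfrac34s|F(p)|\le|\phi_sp-p|\le\tfrac54s|F(p)|,\qquad0\le s\le c. \tag{13}
$$

Let $\tau$ be fresh, $y=\phi_\tau x$ and $v=|F(y)|$. Taking $s=\tau+c$ in (12) and using (13) gives $v>3\lambda\rho$.

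Choose $k\in\mathbb Z^d$ nearest to $2^jy$. Then $b=1$ within distance $a$ of $y$, and $b$ is supported within distance $\Lambda a<\rho$ of $y$. In particular, $b$ vanishes on $O$, and $|F|\ge v/2$ on its support.

Call $s\ge0$ a *visit* if $\phi_sx\in\operatorname{supp}b$. By (13), two visits at most $c$ apart are at most

$$
\omega=6\Lambda a/v\le2\Lambda\rho
$$

apart. For large $t$, we have $\omega\le c$ and $|z|\omega\le1/4$ on $Z_t$.

By (12), all visits up to time $\tau+L_0$ lie within $c$ of the visit $\tau$, and hence within $\omega$ of it. At these times $\operatorname{Re}e^{-z(s-\tau)}\ge1/2$. Also, (13) shows that $b(\phi_sx)=1$ for $\tau\le s\le\tau+4a/(5v)$. Consequently,

$$
\operatorname{Re}\int_0^{\tau+L_0}e^{-z(s-\tau)}b(\phi_sx)\,ds\ge\frac{2a}{5v}.
$$

In each later interval of length $c$, the visits have measure at most $\omega$. By (10),

$$
\int_{\tau+L_0}^\infty|e^{-z(s-\tau)}|\,b(\phi_sx)\,ds\le\frac{\omega e^{-\delta_0L_0}}{1-e^{-\delta_0c}}\le\frac{a}{5v}.
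$$

Subtract, multiply by $|e^{-z\tau}|$, and use $\tau\le t$ and $v\le V$. ∎

Given $z$, say that an element $E$ *resolves* $x\in\Omega$ if $x$ lies in its cell and $|\zeta-[R_A(z)g](x)|\le\epsilon_t(z)$ for every $(x,\zeta)\in E$.

**Lemma 3.** *Let $t$ be large and let $S$ be a fixed $(t,\kappa)$-separated set. With probability at least $1-e^{-\gamma t^2/4}$, the following holds for all $z\in Z_t$ and all elements $E$ of format $q$. The number of points of $S$ resolved by $E$ is at most*

$$
\max\Big\{e^{\gamma t},\ \tfrac18\,\#(S\cap\operatorname{cell}E)\Big\}.
$$

*Proof.* **Step 1: fixed target values.** Fix $z\in Z_t$, a subset $S'\subset S$ with $\#S'\ge e^{\gamma t}$, and a function $v:S'\to\mathbb C$. Call $x\in S'$ *fitted* if $|[R_A(z)g](x)-v(x)|\le3\epsilon_t(z)$. We claim that

$$
\mathbb P\{\text{at least }\#S'/8\text{ points are fitted}\}\le16^te^{-\gamma t^2/2}. \tag{14}
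$$

Call $(x_1,\dots,x_t)\in(S')^t$ *admissible* if each $x_i$ has a fresh time relative to the orbit segments of $x_1,\dots,x_{i-1}$. For such a tuple, Lemma 2 supplies bumps $b_1,\dots,b_t$. They are distinct, because $b_i$ vanishes on all earlier segments but not on the $i$th. Let $\xi_1,\dots,\xi_t$ be their coefficients in (3), and condition on all other coefficients.

The truncated integral $U(x)=\int_0^{t^2}e^{-zs}g(\phi_sx)\,ds$ differs from $[R_A(z)g](x)$ by at most $Ce^{-\delta_0t^2}\le\epsilon_t(z)$. It has the triangular form

$$
U(x_i)=\sigma M_i\xi_i+(\text{a function of }\xi_1,\dots,\xi_{i-1}),\qquad|M_i|\ge\frac a{5V}e^{-t\operatorname{Re}z}.
$$

Given $\xi_1,\dots,\xi_{i-1}$, the probability that $|U(x_i)-v(x_i)|\le4\epsilon_t(z)$ is therefore at most

$$
\frac{4\epsilon_t(z)}{\sigma|M_i|}\le\frac{20Ve^{-\gamma t}}{\sigma a}\le e^{-\gamma t/2},
$$

by (11). So the whole tuple is fitted with probability at most $e^{-\gamma t^2/2}$. The expected number of fitted admissible tuples is at most $(\#S')^te^{-\gamma t^2/2}$.

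On the other hand, suppose at least $\#S'/8$ points are fitted. Lemma 1 leaves at least $\#S'/16$ fitted choices for each successive entry of an admissible tuple. There are then at least $(\#S'/16)^t$ fitted admissible tuples, and Markov's inequality proves (14).

**Step 2: counting elements.** Put $\theta=e^{-(\delta_1+2\gamma)t}$. Choose $\theta$-nets $Z'\subset Z_t$ and $W\subset\mathbb C$, the latter for a fixed disk of radius at least $1+\|g\|/\delta_0$ for every realization $g$. We may take $\#Z'$, $\#W$ and $\#S$ to be at most $e^{Ct}$. Define the *trace* of $E$ as

$$
\{(x,w)\in S\times W:\ |\zeta-w|\le\theta\text{ for some }(x,\zeta)\in E\}.
$$

Elements of format $q$ are described by finitely many Boolean formulas, each with boundedly many real coefficients. By quantifier elimination, membership of a given $(x,w)$ in the trace depends on the signs of boundedly many polynomials of bounded degree in those coefficients.

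Warren's theorem says that $M$ real polynomials of degree at most $D$ in $k$ variables realize at most $C_{D,k}M^k$ sign vectors; see [9], and [15] for the version allowing zeros and its use with quantifier elimination. Thus there are at most $e^{Ct}$ traces.

For each trace, let $S'$ be its projection to $S$. Fix a selection $v:S'\to W$ whose graph lies in the trace. Apply (14) to every trace with $\#S'\ge e^{\gamma t}$ and every $z'\in Z'$. The probability that any of these events occurs is at most

$$
e^{Ct}16^te^{-\gamma t^2/2}\le e^{-\gamma t^2/4}.
$$

Suppose none occurs. Take any $E$ and $z\in Z_t$, and choose $z'\in Z'$ within $\theta$ of $z$. Let $S'$ and $v$ belong to the trace of $E$. Every $x\in S$ resolved by $E$ lies in $S'$, and the resolvent identity gives

$$
|[R_A(z')g](x)-v(x)|\le\epsilon_t(z)+\theta+\theta\|g\|/\delta_0^2\le3\epsilon_t(z').
$$

So $x$ is fitted for $z'$. Either $\#S'<e^{\gamma t}$, or fewer than $\#S'/8$ points are fitted. Since $S'\subset S\cap\operatorname{cell}E$, the lemma follows. ∎

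*Proof of Theorem 1.* We may assume $H>0$ and $2\gamma<H$. Choose $\kappa$ and fixed $(t,\kappa)$-separated sets $S_t$ with $\#S_t\ge e^{(H-\gamma)t}$ for large $t$. By the Borel–Cantelli lemma, almost surely the conclusion of Lemma 3 holds for $S_t$ for all large $t$.

Given small $\epsilon$ and $z$ satisfying (4), take

$$
t=\Big\lfloor\frac{\log(1/\epsilon)}{\operatorname{Re}z+\gamma}\Big\rfloor. \tag{15}
$$

Then $z\in Z_t$ and $\epsilon\le\epsilon_t(z)$. An element counted by $n_q(R_A(z)g,\epsilon)$ resolves every point of $S_t$ in its cell. By Lemma 3, that cell contains at most $e^{\gamma t}$ such points. Hence

$$
n_q(R_A(z)g,\epsilon)\ge e^{(H-2\gamma)t}.
$$

This gives the stated bound when $\gamma$ is small in terms of $\eta$, $\delta_0$ and $H$. Finally, intersect the probability-one events over all $q$ and all rational $\gamma,\delta_0,\delta_1$. ∎

*Proof of Theorem 2.* We may assume $3\gamma<H_\mu$. Let $B_t(x,\kappa)$ be the set of points of $\Omega$ whose orbits stay within $\kappa$ of that of $x$ on $[0,t]$. The Brin–Katok theorem [16] gives

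$$
\lim_{\kappa\downarrow0}\liminf_{t\to\infty}-\frac1t\log\mu(B_t(x,\kappa))=H_\mu\qquad\text{for }\mu\text{-almost every }x.
$$

So there are $\kappa$ and a set $Y$ with $\mu(Y)\ge0.99$ such that $\mu(B_t(x,\kappa))\le e^{-(H_\mu-\gamma)t}$ for all $x\in Y$ and all large $t$.

Draw $M=\lceil e^{(H_\mu-2\gamma)t}\rceil$ independent points from $\mu$, independently of $g$. Discard a point $x$ if $x\notin Y$ or if $B_t(x,\kappa)$ contains another drawn point. The remaining set $S$ is $(t,\kappa)$-separated.

Each point is discarded with probability at most $0.02$, so more than $M/8$ are discarded with probability at most $0.16$. By Chebyshev's inequality, any fixed set of measure at least $1/2$ receives fewer than $3M/8$ drawn points with probability at most $16/M$. Such a set therefore contains at least $M/4$ points of $S$ with probability greater than $1/2$.

The failure event in Lemma 3 is a projection of a Borel set, so it is jointly measurable in $g$ and the draw after completion. By Fubini's theorem and Markov's inequality, outside a set of $g$ of probability $2e^{-\gamma t^2/4}$, the conclusion of Lemma 3 holds for at least half of the draws. By Borel–Cantelli, almost surely this is true for all large $t$.

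Now take $\tilde u$ as in the theorem and $t$ as in (15). Some draw satisfies the conclusion of Lemma 3 and has at least $M/4$ points of $S$ in $\{|\tilde u-R_A(z)g|\le\epsilon\}$. Summing over the disjoint cells gives

$$
M/4\le ne^{\gamma t}+M/8.
$$

Thus $n\ge e^{(H_\mu-3\gamma)t}/8$, and we conclude as before. ∎

### 5.2 Upper bound

We use the following consequence of Yomdin's theory, proved in Appendix A.

**Lemma 4.** *Let $F$ be smooth and $\gamma>0$. There is $C$ such that, for all $t\ge1$ and $0<\rho\le1$, the set $\Omega$ is covered by at most $Ce^{(H+\gamma)t}\rho^{-d}$ sets $U$ satisfying $\operatorname{diam}\phi_s(U)\le\rho$ for $0\le s\le t$.*

*Proof of Theorem 3.* Fix a small $\gamma>0$ and an integer $L\ge2d\lambda/\gamma$. Put

$$
t=\frac{1+\gamma}{\delta}\log\frac1\epsilon,\qquad\tau=\frac tL,\qquad\rho=e^{-2\lambda\tau},\qquad\Phi=\phi_\tau .
$$

Constants below are independent of $\epsilon$ and $z$.

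**Truncation.** Let $\chi$ be a translate of a fixed smooth cutoff, equal to $1$ on $[0,t-1]$ and $0$ on $[t,\infty)$. The function $u_z=\int_0^te^{-zs}\chi(s)\,g\circ\phi_s\,ds$ satisfies

$$
(z-A)u_z-g=\int_{t-1}^te^{-zs}\chi'(s)\,g\circ\phi_s\,ds.
$$

The $s$-derivatives of $g\circ\phi_s$ are uniformly bounded. Two integrations by parts therefore bound this residual by $C\epsilon^{1+\gamma}/(1+|z|^2)$. Moreover,

$$
u_z=\sum_{i=0}^{L-1}G_i\circ\Phi^i,\qquad G_i=\int_0^\tau e^{-z(i\tau+s)}\chi(i\tau+s)\,g\circ\phi_s\,ds.
$$

**Spline approximation.** Induction in the variational equations gives $\|D^k\phi_s\|_\infty\le C_ke^{k\lambda s}$ for $k\ge1$. Thus the $k$th derivatives of $\Phi$ and $G_i$ are $\mathcal O(e^{k\lambda\tau})$.

For $\nu\ge3$, let $\Pi$ be a local tensor-product spline quasi-interpolant of coordinate degree $\nu-1$ on the grid $\rho\mathbb Z^d$. Its values are $C^1$ functions, and $\|w-\Pi w\|_{C^1}\le C\rho^{\nu-1}\|D^\nu w\|_\infty$ [17]. Hence $\tilde\Phi=\Pi\Phi$ and $\tilde G_i=\Pi G_i$ have $C^1$ errors at most

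$$
\alpha=Ce^{-(\nu-2)\lambda\tau}.
$$

Define

$$
\tilde u_z=\sum_{i=0}^{L-1}\tilde G_i\circ\tilde\Phi^i.
$$

Induction over $i\le L$ gives

$$
\|\tilde\Phi^i-\Phi^i\|_\infty\le C\alpha e^{i\lambda\tau},\qquad\|D\tilde\Phi^i-D\Phi^i\|_\infty\le C\alpha e^{2i\lambda\tau}.
$$

For the second estimate, take $w=\Phi$ in the identity

$$
D(\tilde w\circ\tilde\Phi^i)-D(w\circ\Phi^i)=\big[D\tilde w\circ\tilde\Phi^i-Dw\circ\Phi^i\big]D\tilde\Phi^i+(Dw\circ\Phi^i)\big[D\tilde\Phi^i-D\Phi^i\big],
$$

whose right side is $\mathcal O(\alpha e^{2(i+1)\lambda\tau})$. Taking $w=G_i$ then gives $\|\tilde u_z-u_z\|_{C^1}\le C\alpha e^{2\lambda t}$.

Choose $\nu$ so large that $\alpha e^{2\lambda t}=\mathcal O(\epsilon^{3B+2})$ and $\alpha e^{\lambda t}=o(\rho)$. Replacing $u_z$ by $\tilde u_z$ changes the residual by at most $C(|z|+V)\epsilon^{3B+2}$. The required residual bound follows for small $\epsilon$.

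**Counting cells.** For closed grid cubes $Q_0,\dots,Q_{L-1}$, consider the cell

$$
\{x:\tilde\Phi^i(x)\in Q_i\text{ for }0\le i<L\}.
$$

Composing the corresponding polynomial pieces describes this cell by $2dL$ inequalities of degree at most $(d\nu)^L$. On the cell, $\tilde u_z$ is a polynomial with the same degree bound. The format is thus independent of $\epsilon$, $z$ and $g$, and the cells are independent of $z$ and $g$.

For a set $U$ from Lemma 4, each $\tilde\Phi^i(U)$ has diameter at most $2\rho$ and meets at most $4^d$ cubes. The number of cells meeting $\Omega$ is therefore at most

$$
4^{dL}Ce^{(H+\gamma)t}\rho^{-d}\le Ce^{(H+2\gamma)t}.
$$

For small enough $\gamma$ and $\epsilon$, this is at most $\epsilon^{-H/\delta-\eta}$. ∎

### 5.3 Contour rules

*Proof of Theorem 4(a).* Call a node *low* if $|\operatorname{Im}z_k|\le(\log X)^{5/2}$. The other nodes contribute at most $CX^Be^{-(\log X)^{5/4}}=o(1)$ to the sum in (9). Since $\hat f$ is bounded on the strip, there is a constant $c_0>0$ with

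$$
\sum_{\text{low }k}|w_k|e^{-T\operatorname{Re}z_k}\ge c_0.
$$

The left side of (8) is at most $\epsilon$, so some low node satisfies

$$
\|\tilde u_k-R_A(z_k)g\|\le\epsilon':=c_0^{-1}\epsilon e^{-T\operatorname{Re}z_k}.
$$

We have $X^{-1}\le c_0\epsilon'\le X^{-\delta_0/\delta}$. For large $X$, the node therefore satisfies (4) with $\epsilon'$ in place of $\epsilon$. By Theorem 1, this sample has at least

$$
(\epsilon')^{-H/\operatorname{Re}z_k+\eta/2}\ge C^{-1}e^{HT}\epsilon^{-H/\operatorname{Re}z_k}X^{-\eta/2}\ge X^{H/\delta-\eta}
$$

elements. ∎

*Proof of Theorem 4(b).* For contraction semigroups, [2, Thm. 3] bounds the quadrature error by

$$
C_{m,\delta}\Big(\frac{e^{3\delta T/2}}{e^{\pi\delta/h}-1}+\frac{e^{\delta T}}{(hN)^{m-1}}\Big)\|(2\delta-A)^mg\|.
$$

Take $h=\pi\delta/(2\log X)$ and $N=\lceil h^{-1}X^{1/(m-1)}\log X\rceil$. The bound is then $\mathcal O(\epsilon/\log X)$. For large $X$, the rule is consistent, $\sum_k|w_k|\le X^3$, and $|z_k|\le X^2$.

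Apply Theorem 3 with $B=2$, tolerance $1/(X\log X)$, and $\eta/2$ in place of $\eta$. The mesh has at most $X^{H/\delta+\eta}$ cells. The residual certificate is at most

$$
\frac{e^{\delta T}}{2\pi\delta X\log X}\sum_{k\in\mathbb Z}\frac{h}{1+h^2k^2}=\mathcal O(\epsilon/\log X).
$$

The two contributions sum to at most $\epsilon$ for large $X$. ∎

## 6 Examples

**Example 1: Flows in one and two dimensions.** These flows have zero topological entropy [18]. This covers all four vector fields tested in [2], restricted to compact forward-invariant sets. For every $\delta,\eta>0$ and every smooth $g$, Theorem 3 gives certified samples on $\epsilon^{-\eta}$ cells. The cusp displayed in [2, Fig. 6] is therefore no obstacle to high order if the mesh is adapted. Tests in these dimensions cannot reveal the entropy barrier.

**Example 2: The Lorenz system.** Take

$$
F(x)=\big(10(x_2-x_1),\ 28x_1-x_2-x_1x_3,\ x_1x_2-\tfrac83x_3\big).
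$$

Every sufficiently large closed ball $\Omega$ centered at $(0,0,38)$ is forward invariant. The horseshoe established in [19] gives $H>0$. For almost every smooth observable, certified convergence on a fixed contour is thus only algebraic in the number of elements. Multiplying $F$ by a positive constant multiplies $H$ by that constant. Quadratic vector fields in $\mathbb R^3$ therefore realize every positive value of the limiting order $\delta/H$.

**Example 3: Geodesic flow.** Let $\Omega$ be the unit tangent bundle of a closed surface of curvature $-1$, smoothly embedded in some $\mathbb R^d$, and extend the geodesic vector field smoothly. Liouville measure $\mu$ is mixing and $H=H_\mu=1$. The exponent in (5) is exactly $1/\operatorname{Re}z$, and Theorem 2 gives the same lower bound in $L^2(\mu)$. On the line $\operatorname{Re}z=2$, for almost every smooth observable, the certified error with $n$ elements is at best $n^{-2+o(1)}$ for every quadrature order.

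## Appendix A: Covering by sets with nearby orbits

We prove Lemma 4 by the induction of Yomdin and Gromov [10, 11]. Write $|w|_\nu$ for the supremum of the absolute values of all partial derivatives of $w$ of orders $1$ to $\nu$. Constants $C_\nu$ depend only on $\nu$ and $d$.

We use the Yomdin–Gromov algebraic lemma [11, 20]: a set of format $q$ and dimension at most $d$ in $[-2,2]^n$ is the union of at most $C(n,q,\nu)$ images of $C^\nu$ maps $\psi$ defined on $(0,1)^d$ with $|\psi|_\nu\le1$.

Fix integers $\nu$ and $k$, and put $\Psi=\phi_k$ and $J=e^{\lambda k}$. Choose $a\in(0,1]$ so small that all the maps

$$
\Psi_x(w)=a^{-1}\big(\Psi(x+aw)-\Psi(x)\big)
$$

satisfy $|\Psi_x|_\nu\le J$. For $x\in\Omega$, define

$$
T_i(w)=a^{-1}\big(\Psi^i(x+aw)-\Psi^i(x)\big),\qquad B_n=\{w:T_i(w)\in(-1,1)^d\text{ for }0\le i\le n\}.
$$

We claim that $B_n$ is covered by the images of at most $C_\nu(C_\nu J^{d/\nu})^n$ maps $\psi:(0,1)^d\to\mathbb R^d$ of class $C^\nu$ with

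$$
|T_n\circ\psi|_\nu\le1,\qquad|T_i\circ\psi|_1\le1\quad(0\le i\le n).
$$

For $n=0$, translates of the unit cube suffice. Given $\psi$ at stage $n$, the identity $T_{n+1}=\Psi_{\Psi^nx}\circ T_n$ gives $|T_{n+1}\circ\psi|_\nu\le C_\nu J$. Cover $(0,1)^d$ by $C_\nu J^{d/\nu}$ open subcubes of side $(C_\nu J)^{-1/\nu}$, with affine parametrizations $\omega$. With suitable constants, Taylor's theorem gives

$$
T_{n+1}\circ\psi\circ\omega=P+e,\qquad\deg P<\nu,\qquad\|e\|_\infty\le1,\qquad|e|_\nu\le1.
$$

Apply the algebraic lemma to the graph of $P$ over $\{y\in(0,1)^d:P(y)\in[-2,2]^d\}$. This gives $C_\nu$ maps $\theta$ with $|\theta|_\nu\le1$ and $|P\circ\theta|_\nu\le1$. Their images contain every $y$ for which $\psi(\omega(y))\in B_{n+1}$.

By the chain rule, the maps $\psi\circ\omega\circ\theta$ satisfy the bounds required at stage $n+1$ with $C_\nu$ in place of $1$. A further covering by $C_\nu$ subcubes restores the constant $1$ and proves the claim.

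Now choose $\nu\ge4d\lambda/\gamma$, and then $k\ge4(\log C_\nu)/\gamma$. The number of maps is at most $C_\nu e^{\gamma kn/2}$. Take $n=\lceil t/k\rceil$. A maximal $(kn,a/2)$-separated set has at most $Ce^{(H+\gamma/2)kn}$ points $x$, and the corresponding sets $x+aB_n$ cover $\Omega$.

Cut the domain of every $\psi$ into $C\rho^{-d}$ cubes of side at most $\rho/(d^2J)$. The image $U$ of such a cube under $x+a\psi$ satisfies $\operatorname{diam}\Psi^i(U)\le\rho/J$ for $i\le n$. At intermediate times the diameter grows by at most $J$. This proves Lemma 4. ∎

## Appendix B: Elements of variable degree

To prove Proposition 5, substitute

$$
y_k(s)=\frac{2s_k}{1+s_k^2}=\sin(2\arctan s_k),\qquad k=1,\dots,d,
$$

which maps $[-1,1]^d$ onto itself. In the variables $2\arctan s_k$, the function $P_i\circ y$ is a trigonometric polynomial of coordinate degree at most $p_i$, bounded by $\|u\|+1$. By Bernstein's inequality and the chain rule, its $\nu$th derivatives in $s$ are at most $C_\nu(p_i+1)^\nu(\|u\|+1)$.

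Cut $[-1,1]^d$ into at most $C(p_i+1)^d\epsilon^{-d/\nu}$ cubes $Q$, on each of which a Taylor polynomial $P_Q$ of degree less than $\nu$ approximates $P_i\circ y$ to within $\epsilon$. By the Tarski–Seidenberg theorem, the sets

$$
\{(\Psi_i(y(s)),P_Q(s)):s\in Q\}
$$

have format bounded in terms of $d$, $q_0$ and $\nu$. Their cells cover $\Omega$, and they approximate $u$ to within $2\epsilon$. Taking $\nu\ge d/\eta$ completes the proof. ∎
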